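# MINIMIZING A CONCAVE FUNCTION OVER A CONVEX BODY WITH THE OPTIMAL NUMBER OF FEASIBILITY TESTS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Tuy and Thai [1], building on Thoai and Tuy [2], gave a conical branch and bound method for the problem

$$\text{Minimize } f(x),\quad\text{s.t. } x\in D, \tag{1}$$

where $D\subset\mathbb R^n$ is compact and convex and $f$ is finite and concave on $\mathbb R^n$. Their method bisects cones along the longest side. It bounds each cone by one supporting hyperplane, at the price of an exact line search and a subgradient. They proved convergence, without a rate. Convergence under other subdivision rules, for polytopes, was established in [3], [4], [5].

Here we keep the scheme of [1] but replace both its rules. The new method learns about $D$ only through *tests*, a test being the question whether one given point is feasible. We assume that $n\ge2$ and that, after a translation and a dilation,

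$$\{|x|\le1\}\subset D\subset\{|x|\le R\} \tag{2}$$

with $R$ known. No smoothness is assumed. Let $f^*$ be the optimal value and put $V=f(0)-\min_{2D}f$. An *$\varepsilon$-solution* is a point $x\in D$ with $f(x)-f^*\le\varepsilon V$. For fixed $n$ and $R$ we prove the following.

1. With a bounded number of tests per step, the gap between the upper and lower bounds after $k$ steps is $O(Vk^{-2/(n-1)})$.
2. An $\varepsilon$-solution costs $O(\varepsilon^{-(n-1)/2})$ tests, evaluations of $f$ and arithmetic operations.
3. If each answer may be wrong, independently, with probability at most $1/3$, an expected $O(\varepsilon^{-(n-1)/2}\log(1/\beta))$ tests give an $\varepsilon$-solution with probability at least $1-\beta$.
4. For $R\ge2$ both numbers of tests are optimal up to a constant factor, even among randomized methods. The basic method of [1] has worst-case gap at least of order $k^{-1/(n-2)}$ for $n\ge3$, which is a strictly slower rate when $n\ge4$.

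The exponent $(n-1)/2$ comes from the polytope approximations of Dudley [6] and Bronshteyn and Ivanov [7]. The best earlier bound in terms of tests that we know of is that of Cornelissen, Apers and Gribling [8, Corollary 3.3]. They construct such an approximation, and hence an $\varepsilon$-solution, with $\varepsilon^{-(n-1)/2}$ tests up to logarithmic factors. We remove those factors, for the approximation problem as well. Subdivision rules with the optimal rate were given by Rote [9] for convex functions of one variable, and by Mirebeau and Cohen [10] for smooth strictly convex functions of two variables.

Three ideas are borrowed. The shapes of our cones come from Macbeath regions, arranged in levels as by Arya, da Fonseca and Mount [11]; Lemmas 1 and 5 are functional forms of known properties of these regions (see [11], [12]). The device that prevents constants from accumulating over the levels is modelled on Chazelle's hierarchical cuttings [13]. The schedule of repetitions for unreliable tests follows Feige, Raghavan, Peleg and Upfal [14].

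Arithmetic is exact on real numbers. The letters $c,C$ denote positive constants depending only on $n$. Our constants are very large, and no claim of practical efficiency is made. Nor is the dependence on $R$ claimed to be optimal.

## 2. DESCRIPTION OF THE METHOD

Fix an $n$-simplex $T$ of diameter at most $1$ with $0$ in its interior, and put $d=n-1$. Every cone will be generated by a $d$-simplex lying in a facet of $T$. A *split* chooses an interior point of an edge of this simplex, not necessarily the midpoint, and substitutes it for either endpoint in turn. This gives two simplices and two cones.

Each cone $M$ receives a lower bound $\alpha(M)$ for $f$ on $D\cap M$. We let $\mu(M)$ be the largest value of $\alpha$ on $M$ and its ancestors. Computing $\alpha(M)$ also produces some feasible points.

*Initialization.* Form and bound the $n+1$ cones over the facets of $T$.

*Step $k=0,1,\dots$* Let $x^k$ be the best of $0$ and the feasible points produced so far, and let $\gamma_k=f(x^k)$. Discard the cones with $\mu(M)\ge\gamma_k$. If none is left, stop. Otherwise choose a cone $M_k$ with the least bound $\mu_k=\mu(M_k)$, split it, and bound the two parts.

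If the method stops, $x^k$ is optimal. Otherwise $\mu_k\le f^*\le\gamma_k$, and $\gamma_k-\mu_k$ is nonincreasing. The splitting rule is given below and the bounding rule in Section 3. With these rules we have:

**THEOREM 1.** *Assume (2). The initialization and each step use at most $C$ tests, evaluations of $f$ and arithmetic operations, apart from the upkeep of the list of cones. At every step $k\ge(CR)^{(n-1)/2}$ at which the method does not stop,*

$$f(x^k)-f^*\le\gamma_k-\mu_k\le C\,R\,V\,k^{-2/(n-1)}.$$

The facets of $T$ are treated separately, so fix one, $[s^0,\dots,s^d]$. Parametrize its hyperplane by $v(x)=s^0+\sum x_i(s^i-s^0)$, $x\in\mathbb R^d$. The facet then corresponds to $F=\{x\ge0:\sum x_i\le1\}$. Let $g$ be the gauge of $D$, and put

$$\varphi(x)=g(v(x))+|x|_1 .$$

By (2), $g\circ v$ is $1$-Lipschitz for $|\cdot|_1$, and $0<\varphi(0)\le1$. We have $\varphi(x)\le t$ exactly when $t>|x|_1$ and $v(x)/(t-|x|_1)\in D$. Thus *comparing $\varphi(x)$ with a number costs at most one test.*

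Let $K\ge8$ be an integer depending only on $n$, to be fixed in Section 4. Constants written $A,A_1,\dots$ will not depend on $K$. Put $\delta_j=64K^{1-j}$ and

$$q_x(u)=\varphi(x+u)+\varphi(x-u)-2\varphi(x),\qquad B_j(x)=\{u:q_x(u)\le\delta_j\}.$$

The function $q_x$ is convex, even and coercive, and $0\le q_x(u)\le4|u|_1$. So $B_j(x)$ is the unit ball of a norm $\|\cdot\|_{x,j}$, and by convexity

$$\|u\|_{x,j}\le\|u\|_{x,j+1}\le K\|u\|_{x,j}. \tag{3}$$

A *tangent* at $x$ is an affine minorant $\ell^*$ of $\varphi$ with $\ell^*(x)=\varphi(x)$. It satisfies

$$0\le(\varphi-\ell^*)(x+u)\le q_x(u). \tag{4}$$

**LEMMA 1.** *If $\|y-x\|_{x,j}\le1/8$, each of the norms $\|\cdot\|_{x,j}$ and $\|\cdot\|_{y,j}$ is at most $4$ times the other.*

**Proof.** Suppose only that $\|y-x\|_{x,j}\le1/2$. Let $h=\varphi-\ell^*$, with $\ell^*$ a tangent at $x$. If $\|u\|_{x,j}\le1/2$, then (4) gives $q_y(u)\le h(y+u)+h(y-u)\le2\delta_j$, so $u/2\in B_j(y)$. Hence $\|\cdot\|_{y,j}\le4\|\cdot\|_{x,j}$. Under the hypothesis of the lemma this yields $\|x-y\|_{y,j}\le1/2$, and we may exchange $x$ and $y$. ∎

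The next lemma says that splits can cut a simplex into thin slices with little waste.

**LEMMA 2.** *For every $\theta>0$ there is $A=A(d,\theta)$ with the following property. Let $S$ be a $d$-simplex and $\xi$ a nonconstant affine function mapping $S$ into an interval of length $m$ with integer ends. Then successive splits divide $S$ into simplices, each lying in a slab $\{i\le\xi\le i+1\}$, $i\in\mathbb Z$, with at most $Am^\theta$ of them in any slab.*

**Proof.** To *cut at height $t$*, keep splitting edges whose ends lie strictly on opposite sides of $\{\xi=t\}$, at the crossing point. Each split lowers the number of vertices off this hyperplane, so at most $e=2^d$ pieces result. All new vertices have height $t$. If there are vertices above $t$, exactly one piece retains all of them, because in each split one child loses such a vertex and the other does not.

Call a simplex *layered* if its vertices lie at just two heights, both integers. Cut $S$ at $\lfloor\xi(x)\rfloor$ and $\lceil\xi(x)\rceil$ for every vertex $x$ of $S$. This gives at most $e^{2d+2}$ pieces, each of which lies in a slab or is layered. It therefore suffices to treat layered simplices, and we may take $m$ to be a power of $2$.

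Let $\nu_p(m)$ be the number of pieces per slab that can be guaranteed for layered simplices whose two heights differ by at most $m$ and which have at most $p$ upper vertices. Put $\nu_0=0$ and $\nu=\nu_d$.

Let $s\le m$ be a power of $2$. Cut such a simplex at distance $m/s$ above its bottom, and repeat with the one piece that retains all upper vertices, until its two heights differ by at most $m/s$. There are at most $s$ cuts. They leave at most $e$ layered pieces in each layer of thickness $m/s$, and at most $es$ further layered pieces having fewer than $p$ upper vertices. Hence

$$\nu_p(m)\le e\,\nu(m/s)+es\,\nu_{p-1}(m).$$

Using $s=s_p$ in this inequality for each $p$, we get

$$\nu(m)\le\sum_{p=1}^d e^{\,d-p+1}s_{p+1}\cdots s_d\;\nu(m/s_p).$$

Choose $s_d,\dots,s_1$ in this order, so large that $e^{\,d-p+1}s_{p+1}\cdots s_d\,s_p^{-\theta}\le1/d$. Let $s^*=\max s_p$. For $m\le s^*$, cutting at every integer gives $\nu(m)\le e^{s^*}$. Induction now gives $\nu(m)\le e^{s^*}m^\theta$ for all powers $m$ of $2$. ∎

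Certain simplices generated by the method are called *cells*. The only cell of level $0$ is $F$. A cell $S$ of level $j$ will satisfy

$$\|y-y'\|_{x,j}\le\frac1{8K}\qquad(x,y,y'\in S). \tag{5}$$

This holds for $F$, since $\|u\|_{x,0}\le4|u|_1/\delta_0$.

The cell carries a vertex $a$ (for $F$, $a=0$), linear coordinates $\xi_1,\dots,\xi_d$, and an affine function $\ell$. With $|u|_S=\max_i|\xi_i(u)|$, these data will satisfy

$$\tfrac12|u|_S\le\|u\|_{a,j+1}\le2d\,|u|_S, \tag{6}$$

$$|(\ell-\ell^*)(a+u)|\le\delta_{j+1}\,(1+4d\,|u|_S) \tag{7}$$

for all $u$ and every tangent $\ell^*$ at $a$. They are computed in Section 3.

By (3) and (5), $\|y-y'\|_{x,j+1}\le1/8$ for $x,y,y'\in S$. So Lemma 1 applies at level $j+1$ to any two points of $S$, and $|y-y'|_S\le1/4$. With (4) and (7) it follows that

$$|\varphi-\ell|\le\Delta_j:=3d\,\delta_{j+1}\quad\text{on }S. \tag{8}$$

*Splitting rule.* Put $\sigma=1/(64dK)$, $m=17dK$ and $\theta=1/(8d)$. First halve any edge of $S$; this only ensures that every cell is split. Apply Lemma 2 to both halves with the function $\xi_1(x-a)/\sigma$. Apply it to all resulting pieces with $\xi_2(x-a)/\sigma$, and continue in this way up to $\xi_d$. The final pieces are the *children* of $S$, and they are the cells of level $j+1$.

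This plan is a binary tree of bounded size. When the method selects one of its inner nodes, it performs the split prescribed there.

Each child lies in a box of the grid of mesh $\sigma$ in the coordinates $\xi_i(x-a)$. Each box contains at most

$$2(Am^\theta)^d\le A_1K^{1/8} \tag{9}$$

children. The total number of children is at most a constant $L$, which we take to be at least $n+1$. For $x,y,y'$ in one child, Lemma 1 and (6) give $\|y-y'\|_{x,j+1}\le8d\sigma=1/(8K)$. Thus (5) is preserved.

## 3. BOUNDING OPERATION BASED ON TESTS

We first show that a new cell can be equipped at a cost independent of its level.

**LEMMA 3.** *Data satisfying (6) and (7) for a cell can be computed from those of its parent, or from nothing in the case of $F$, with at most $C$ tests and arithmetic operations.*

**Proof.** Let the cell have level $j$ and chosen vertex $a$. Write $\delta=\delta_{j+1}$, $B=B_{j+1}(a)$ and $H=34dK$. We already have a maximum norm $|\cdot|'$ in known coordinates, and an affine function $\ell'$, such that $\psi=\varphi-\ell'$ satisfies

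$$\tfrac18|u|'\le\|u\|_{a,j+1}\le8dK|u|',\qquad \psi(a)\le H\delta,\qquad \psi(a+u)\ge-H\delta\ \text{ if }|u|'\le8. \tag{10}$$

Indeed, for $F$ take $|u|'=|u|_\infty/4$ and $\ell'=0$, and use $\delta=64$ and $2|u|_1\le q_0(u)\le4|u|_1$. For any other cell take the norm and the affine function of the parent. The first relation in (10) then follows from (3), (6) and Lemma 1, and the second from (8). The third follows from (7), since $a+u$ is within $|\cdot|'$-distance $8+\frac14$ of the parent's chosen vertex.

Consider the points $u$ with $|u|'\le8$ in the lattice of mesh $1/(16dK)$ in these coordinates. For each, test whether $\psi(a+u)\le(3H+1)\delta$. If so, estimate $\varphi(a+u)$ to within $\delta/8$ by bisection. By (10) this takes a bounded number of tests.

Let $Y$ consist of those $u$ for which both $a+u$ and $a-u$ pass and the resulting estimate of $q_a(u)$ is at most $3\delta/2$. The error of that estimate is at most $\delta/2$. So $q_a\le2\delta$ on $Y$, and $Y\subset2B$.

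Conversely, let $u$ be a lattice point of $B$. Then $|u|'\le8$ and

$$\psi(a\pm u)=q_a(u)+2\psi(a)-\psi(a\mp u)\le(3H+1)\delta,$$

so $u\in Y$. A lattice cube has diameter at most $1/2$ in the norm $\|\cdot\|_{a,j+1}$. Hence $\operatorname{conv}Y\supset B/2$.

Choose $u^1,\dots,u^d\in Y$ with the largest absolute determinant, and let $\xi_i$ be the coordinates in this basis. By Cramer's rule $|\xi_i|\le1$ on $Y$, so $|\xi_i|\le2$ on $B$. Together with $u^i\in2B$ this proves (6).

Let $\ell$ interpolate the estimates of $\varphi$ at $a,a+u^1,\dots,a+u^d$. By (4), $|\ell-\ell^*|$ is at most $\delta/8$ at $a$ and at most $3\delta$ at each $a+u^i$. This proves (7). ∎

*Bounding rule.* Let $M$ be a new cone and $S'$ its simplex. Let $S$, of level $j$, be the last cell among $S'$ and its ancestors. By (8), the affine function $\hat g(x)=\ell(x)-\sum x_i$ differs from $g(v(x))$ by at most $\Delta_j$ on $S$.

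Let $v^1,\dots,v^n$ be the images under $v$ of the vertices of $S'$, and $\hat g_1,\dots,\hat g_n$ the values of $\hat g$ at these vertices. The points

$$y^i=v^i/(\hat g_i+\Delta_j)$$

are feasible, and they are offered as candidates for $x^k$. If some $\hat g_i\le\Delta_j$, put $\alpha(M)=-\infty$. Otherwise put

$$z^i=v^i/(\hat g_i-\Delta_j),\qquad\alpha(M)=\min\{f(0),f(z^1),\dots,f(z^n)\}.$$

The linear function equal to $1$ at all $z^i$ is at most $g$ on $M$. Hence $D\cap M\subset[0,z^1,\dots,z^n]$, and the bound is valid by concavity.

Let $t_0$ be the distance from $0$ to $\partial T$. Put $\tau_j=4R\Delta_j/t_0$, which is a constant multiple of $RK^{-j}$.

**LEMMA 4.** *If $\tau_j\le1$, then $z^i=(1+t_i)y^i$ with $0\le t_i\le\tau_j$. Moreover, $\alpha(M)\ge\gamma-\tau_jV$ for every $\gamma\le\min\{f(0),f(y^1),\dots,f(y^n)\}$.*

**Proof.** By (2), $g(v^i)\ge t_0/R$. So $\hat g_i-\Delta_j\ge t_0/R-2\Delta_j\ge t_0/(2R)$, and $t_i=2\Delta_j/(\hat g_i-\Delta_j)\le\tau_j$. By concavity,

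$$f(z^i)\ge(1-t_i)f(y^i)+t_if(2y^i)\ge\gamma-t_i\big(\gamma-\min_{2D}f\big)\ge\gamma-\tau_jV.\qquad∎$$

## 4. RATE OF CONVERGENCE

It remains to count the cells. Put $\rho=1/(100K)$.

**LEMMA 5.** *Let $X$ be a subset of a cell of level $i$, lying in an affine subspace $E$ of dimension $r\le d$. Let $j\ge i$. Among the sets*

$$U(y)=\{x\in E:\|x-y\|_{y,j}<\rho\},\qquad y\in X,$$

*at most $A_2K^{r+(j-i)r/2}$ can be pairwise disjoint.*

**Proof.** The case $r=0$ is trivial. Otherwise restrict $\varphi$, the balls and the volumes to $E$, and take a point of $X$ as origin. Put $B=B_i(0)$, $\kappa=K^{i-j}$ and $h=(\varphi-\ell^*)/\delta_i$, with $\ell^*$ a tangent at the origin. Then $h\ge0$ everywhere and $h\le1$ on $B$. By (3), (5) and Lemma 1, every $U(y)$ lies in $B/2$.

By John's theorem we may choose coordinates in which $B$ lies between the Euclidean balls of radii $1$ and $\sqrt r$. For $x\in B/2$ consider the set of $\kappa$-subgradients

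$$P(x)=\{p:\ h(x')\ge h(x)+\langle p,x'-x\rangle-\kappa\ \text{ for all }x'\in E\}.$$

We estimate $\int_{B/2}\operatorname{vol}P(x)\,dx$ in two ways.

*From above* we use the argument of Brøndsted and Rockafellar. Let $p\in P(x)$. Taking $|x'-x|=1/2$ shows that $|p|\le4$, so $z=x+p$ has $|z|\le\sqrt r+4$. Let $\bar x$ minimize $h(\cdot)+\frac12|\cdot-z|^2$. Then $\bar x$ depends only on $z$, and $z-\bar x\in\partial h(\bar x)$. Adding the inequalities

$$h(\bar x)\ge h(x)+\langle p,\bar x-x\rangle-\kappa,\qquad h(x)\ge h(\bar x)+\langle z-\bar x,x-\bar x\rangle$$

gives $|x-\bar x|^2\le\kappa$. The map $(x,p)\mapsto(x,z)$ preserves volume. So the integral is at most $A_3\kappa^{r/2}$.

*From below*, fix $p_0\in\partial h(x)$ and put $\tilde h(u)=h(x+u)-h(x)-\langle p_0,u\rangle\ge0$. If $u\in\partial B_j(x)$, then $\tilde h(u)+\tilde h(-u)=\kappa$. After a change of sign we may assume $\tilde h(u)\ge\kappa/2$. Then $\kappa t/2\le\tilde h(tu)+\kappa/2$ for all real $t$. By the Hahn–Banach theorem there is $p$ with $\langle p,u\rangle=\kappa/2$ and $\langle p,\cdot\rangle\le\tilde h+\kappa/2$. Both $p_0$ and $p_0+p$ lie in $P(x)$. Comparing support functions, we obtain

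$$P(x)-P(x)\supset\tfrac\kappa2\,B_j(x)^\circ .$$

The Rogers–Shephard inequality [15] gives $\operatorname{vol}(P-P)\le4^r\operatorname{vol}P$ for every convex body $P\subset\mathbb R^r$. John's theorem bounds $\operatorname{vol}B_j(x)\cdot\operatorname{vol}B_j(x)^\circ$ below by a positive constant depending only on $r$. Hence

$$\operatorname{vol}P(x)\ge\frac{\kappa^r}{A_4\operatorname{vol}B_j(x)}.$$

For $x\in U(y)$ we have $B_j(x)\subset4B_j(y)$, and $\operatorname{vol}U(y)=\rho^r\operatorname{vol}B_j(y)$. So each $U(y)$ contributes at least $(\rho\kappa/4)^r/A_4$ to the integral. Comparing the two estimates proves the lemma. ∎

For $y\in\mathbb R^d$ put $W_j(y)=\{x:\|x-y\|_{y,j}\le1/K\}$. By (3) these sets decrease with $j$.

**LEMMA 6.** *If $K$ is large enough, a cell of level $i$ has at most $K^{(j-i)/4}$ descendants of level $j$ that meet $W_j(y)$.*

**Proof.** Suppose that a cell $S$ of level $l$, with chosen vertex $a$, meets $W_{l+1}(y)$. Two applications of Lemma 1, through a common point, give $\|\cdot\|_{a,l+1}\le16\|\cdot\|_{y,l+1}$. By (6), every $x\in W_{l+1}(y)$ then satisfies $|x-y|_S\le32/K=2048d\sigma$.

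So $W_{l+1}(y)$ meets at most $(4096d+2)^d$ boxes of the grid of $S$. By (9) it meets at most $(4096d+2)^dA_1K^{1/8}$ children of $S$, and this is at most $K^{1/4}$ for large $K$. The parent of any cell meeting $W_{l+1}(y)$ meets $W_l(y)$, so the lemma follows by induction. ∎

Fix $K$ so that Lemma 6 holds and $K\ge2(d+1)A_2$. Let $N_j$ be the number of cells of level $j$ over all facets, before any cone is discarded.

**LEMMA 7.** $N_j\le CK^{jd/2}$.

**Proof.** Let $n_j$ count the cells of level $j$ in one facet. Put $b=4d$ and $j=i+b$. Call a cell $S$ of level $i$ *thick* if it contains $\{x:\|x-y\|_{y,j}<\rho\}$ for some $y\in S$, and *thin* otherwise.

The cells of level $i$ have disjoint interiors. So Lemma 5, applied to the cell $F$, shows that at most $A_2K^{d+jd/2}$ of them are thick. Each has at most $L^b$ descendants of level $j$.

Now let $S$ be thin. In each of its $d+1$ facets $X$, choose a maximal family of points $y_l$ whose sets $U(y_l)\subset\operatorname{aff}X$ are disjoint. By Lemma 5 this gives at most $(d+1)A_2K^{d-1+b(d-1)/2}$ points in all.

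Let $y\in S$. Since $S$ is thin, some facet contains a point $w$ with $\|w-y\|_{y,j}<\rho$. By maximality, $U(w)$ meets one of the sets $U(y_l)$ of that facet, at a point $x$. Lemma 1 gives

$$\|\cdot\|_{y_l,j}\le4\|\cdot\|_{x,j}\le16\|\cdot\|_{w,j}\le64\|\cdot\|_{y,j}.$$

Therefore $\|y-y_l\|_{y_l,j}\le(64+16+1)\rho<1/K$. Thus the sets $W_j(y_l)$ cover $S$. By Lemma 6, the number of descendants of $S$ of level $j$ is at most

$$(d+1)A_2K^{d-1+b(d-1)/2+b/4}=(d+1)A_2K^{-1}K^{bd/2}\le\tfrac12K^{bd/2}.$$

Adding the two contributions, we get

$$n_{i+b}\,K^{-(i+b)d/2}\le A_2K^dL^b+\tfrac12\,n_i\,K^{-id/2}.$$

Since $n_i\le L^b$ for $i<b$, the sequence $n_jK^{-jd/2}$ is bounded by a constant. ∎

**Proof of Theorem 1.** A step creates two cones, so its cost is bounded by Lemma 3 and the bounded size of the splitting plans.

Suppose $\tau_j\le1$ and $k\ge N_j$. The cells of level $j$ have fewer than $N_j$ proper ancestors in the binary forest of splits. So some $M_l$ with $l\le k$ is generated by a cell of level $j$ or by a descendant of one. Lemma 4 gives

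$$\gamma_k-\mu_k\le\gamma_l-\mu_l\le\tau_jV.$$

Take the largest $j$ for which the bound of Lemma 7 does not exceed $k$. Then $\tau_j\le CRk^{-2/d}$. For a suitable $C$, the condition $k\ge(CR)^{d/2}$ ensures that this $j$ exists and that $\tau_j\le1$. ∎

When the accuracy is prescribed, the list of cones can be dispensed with.

**THEOREM 2.** *Assume (2) and let $0<\varepsilon\le1$. An $\varepsilon$-solution can be found with at most $C(R/\varepsilon)^{(n-1)/2}$ tests, evaluations of $f$ and arithmetic operations, storing at most $C\log(2R/\varepsilon)$ numbers at a time. The same run lists points whose convex hull $Q$ satisfies $Q\subset D\subset(1+\varepsilon)Q$.*

**Proof.** Let $J$ be the first level with $\tau_J\le\varepsilon$, so that $K^J\le CR/\varepsilon$. Traverse the cells of levels at most $J$ depth first. List $0$ and the points $y^i$ of the cells of level $J$, and keep the best.

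Both assertions on accuracy follow from Lemma 4. The cost is at most $C\sum_{j\le J}N_j\le CK^{Jd/2}$. Only the data along the current branch need be stored. ∎

## 5. CASE WHERE THE TESTS ARE UNRELIABLE

Suppose now that each answer is wrong with probability at most $1/3$, independently of the others, even when a question is repeated. Values of $f$ remain exact. Making every answer reliable by repetition would cost an extra factor $\log(1/\varepsilon)$. This can be avoided, because only one branch of the tree has to be right.

**THEOREM 3.** *Assume (2), and let $0<\varepsilon\le1$ and $0<\beta\le1/4$. With unreliable tests, an $\varepsilon$-solution can be found with probability at least $1-\beta$. The expected number of tests, evaluations of $f$ and arithmetic operations is at most*

$$C\,(R/\varepsilon)^{(n-1)/2}\log(1/\beta).$$

**Proof.** Use the traversal of Theorem 2, with all choices made by fixed rules and a root of level $-1$ placed above the facets. Each node now returns one point to its parent.

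The candidates of a node of level $J$ are its points $y^i$. The candidates of any other node are the points returned by its children. A node tests its candidates, and returns the best among $0$ and those that pass. Wrong answers may make a node's construction impossible, or make it exceed the bounds on work or on the number of children that hold in the exact case. Such a node is abandoned and returns $0$.

Each node asks at most $C$ questions. At level $j$, repeat every question $C(J-j+1+\log(1/\beta))$ times and take the majority. By Hoeffding's inequality we may choose the constant so that, given the past, the node obtains some wrong majority with probability at most

$$p_j=\beta\,(2L)^{-(J-j+1)}.$$

In the exact tree, fix the branch leading to the best of the points $y^i$ of level $J$. With probability at least $1-\sum_{j=-1}^Jp_j\ge1-\beta$, this branch is reproduced and all majorities on it are right. In that event every node on the branch returns a feasible point at least as good as that $y^i$ and as $0$, whatever happens in other branches. The root then returns an $\varepsilon$-solution.

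A node of level $l\ge0$ either belongs to the exact tree, or descends from a node of the exact tree whose construction used a wrong majority. So the expected number of nodes of level $l$ is at most

$$N_l+\sum_{0\le j<l}N_j\,p_j\,L^{l-j}\le CK^{Jd/2}\,2^{-(J-l)}.$$

Here we used Lemma 7, $L\ge2$ and $K^{d/2}\ge2$. Multiplying by the number of repetitions at level $l$ and summing over $l$ gives at most $CK^{Jd/2}\log(1/\beta)$. The work at the root is within the same bound. ∎

## 6. LOWER BOUNDS

The familiar device of hiding a small bump on a ball shows that Theorems 2 and 3 are sharp in $\varepsilon$ and $\beta$. It follows that no method using a bounded number of tests per step improves the rate in Theorem 1.

**THEOREM 4.** *Let $f(x)=-|x|$, $0<\varepsilon\le1/5$ and $0<\beta\le1/4$. Consider a method, possibly randomized, which accesses $D$ only by tests. Suppose that it finds an $\varepsilon$-solution with probability at least $1-\beta$ for every $D$ satisfying (2) with $R=2$. On the unit ball, its expected number of tests is at least $c\,\varepsilon^{-(n-1)/2}$ if the answers are exact. It is at least $c\,\varepsilon^{-(n-1)/2}\log(1/\beta)$ if each answer is wrong with probability $1/3$.*

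**Proof.** Let $D_0$ be the unit ball. For unit vectors $u_i$ put $D_i=\operatorname{conv}(D_0\cup\{(1+5\varepsilon)u_i\})$. The set $D_i\setminus D_0$ lies within the angle $2\sqrt{5\varepsilon}$ of $u_i$. So we can choose at least $c\,\varepsilon^{-(n-1)/2}$ vectors for which these sets are disjoint.

For $D_i$ we have $V\le4$, so every $\varepsilon$-solution lies outside $D_0$. The output therefore lies in $D_0$ with probability at least $1-\beta$ when $D=D_0$, and at most $\beta$ when $D=D_i$.

Let $m_i$ be the expected number of tests made in $D_i\setminus D_0$ when $D=D_0$. With exact answers the two runs coincide until such a test is made, so $m_i\ge1-2\beta\ge1/2$.

With unreliable answers, each such test contributes $\frac13\log2$ to the relative entropy of the two runs, and other tests contribute nothing. The chain rule and the data processing inequality give

$$\tfrac13m_i\log2\ge(1-2\beta)\log\frac{1-\beta}{\beta}\ge c\log(1/\beta).$$

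Summing over $i$ completes the proof. ∎

Finally we show that a change of splitting rule was necessary. Call a rule *blind* if its splits do not depend on $D$ or $f$. The rule of [1], with ties broken in a fixed way, is blind. Call a bounding rule *simplicial* if $\alpha(M)$ is always either $-\infty$ or the minimum of $f$ on a simplex $[0,z^1,\dots,z^n]\supset D\cap M$ with the $z^i$ on the edges of $M$. Our rule is simplicial, and so is the basic rule (6), (7) of [1].

**THEOREM 5.** *Let $n\ge3$, and run the scheme of Section 2 with a blind splitting rule and a simplicial bounding rule. For every $k\ge C$ there is a problem satisfying (2) with $R\le C$ and $V=2$ for which*

$$\gamma_k-\mu_k\ge c\,k^{-1/(n-2)}.$$

**Proof.** Let $g_T$ be the gauge of $T$. For $|w|\le1$ put $g=g_T+|\langle w,\cdot\rangle|$, $D=\{g\le1\}$ and $f=-g$. Then $f^*=-1$ and $V=2$, and (2) holds after a fixed dilation.

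For $\eta>0$, call a simplex in a facet of $T$ *bad* if it has vertices $v,v'$ with $\langle w,v\rangle\ge\eta$ and $\langle w,v'\rangle\le-\eta$. The point of $[v,v']$ orthogonal to $w$ is then feasible. So any linear function that is at most $1$ on $D\cap M$ is at most $1$ at $v$ or at $v'$. It follows that one of the points $z^i$, if they exist, has $g(z^i)\ge1+\eta$. Hence $\alpha(M)\le-1-\eta$.

Ancestors of bad simplices are bad. Therefore $\gamma_k-\mu_k\ge\eta$ as long as some bad simplex in the tree of splits has not been split.

This tree does not depend on $w$. For small $h$ it contains at least $c_1h^{-d}$ simplices of diameter greater than $h$. Indeed, if there are finitely many, their children of diameter at most $h$ cover $\partial T$. Each such simplex has two vertices $v,v'$ making an angle $\vartheta\ge c_2h$ at the origin.

Choose $w$ uniformly in the unit ball. With probability at least $c_3\vartheta$, its projection on the plane of $v,v'$ has length at least $1/2$ and points into the middle third of the sector $\{u:\langle u,v\rangle>0>\langle u,v'\rangle\}$, whose angle is $\vartheta$. In that event the simplex is bad for $\eta=c_4h$.

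So for some $w$ there are at least $c_5h^{1-d}$ bad simplices. Taking $h$ to be a small constant multiple of $k^{-1/(d-1)}$ makes this number exceed $k$. ∎

**Remark.** Theorem 5 does not exclude an adaptive rule that always splits at a midpoint. Whether such a rule can attain the rate of Theorem 1 in every dimension is not settled here.
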